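\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\trig}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Estimation of the derivatives of a density function by the least tilted kernel estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close to uniform the weights of a tilted Gaussian kernel estimator can be, if it is to estimate an $r$ times differentiable density, $r\ge3$, and its first $s$ derivatives at the optimal rates, uniformly on an interval. We show that it is enough to \textit{delete} $(C+o_p(1))(n\log n)^{3/5}$ observations, chosen from the data, and to give the others equal weight. The order does not depend on $r$ or $s$, and the constant $C$ is explicit. We then show that $C$ is best possible among all tilts, even those that use the true density.
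\end{abstract}

\section{Least tilted kernel estimators for derivatives}

\subsection{Setting and the cost of a tilt}

Let $X_1,\dots,X_n$ be independent with density $f$, law $P$ and empirical measure $P_n$. Throughout, $r\ge3$ and $0\le s\le r$ are integers, $f,f',\dots,f^{(r)}$ are bounded, and $I$ is a compact interval of positive length on which $f>0$. We write $\|\cdot\|_I$ for the supremum norm on $I$, and $K_h(x)=K(x/h)/h$. The tilted kernel estimator of \cite{DH} is
\begin{equation}\label{tilted}
\hat f(x)=\sum_{i=1}^n p_iK_h(x-X_i),\qquad p_i\ge0,\quad \sum_{i=1}^np_i=1 .
\end{equation}
Unless stated otherwise, $K$ is the standard normal density $\phi$.

Tilting lets a nonnegative kernel reach the accuracy of a kernel of high order. For derivatives, \cite{source} states the pointwise rate $n^{-\alpha_j}$ for $\hat f^{(j)}$, where
\[
\alpha_j=\frac{r-j}{2r+1},
\]
when $K$ has compact support, $r$ is even and $f''/f,f^{(4)}/f,\dots,f^{(r)}/f$ are bounded. We ask how far the associated probability measure $p$ has to be from the uniform one. Define the \textit{cost} of $p$ by
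\begin{equation}\label{cost}
k(p)=n-\frac1{\max_ip_i}.
\end{equation}
If the observations indexed by a set $D$ are deleted and the others have equal weight, then $k(p)=|D|$. In that case (\ref{tilted}) is the conventional kernel estimator of the remaining sample, and we denote it by $\hat f_{D,h}$.

The weights in \cite{source} are proportional to $1+h^2g(X_i)$, where $g$ depends on $f$ and $h=n^{-1/(2r+1)}$. Their cost is of order $nh^2=n^{(2r-1)/(2r+1)}$. The exponent is $7/9$ for $r=4$ and tends to $1$ as $r$ grows.

\subsection{Selection of the deleted observations}

Like \cite{DH}, we aim at a comparator of infinite order. Like \cite{HP}, we take the smallest change of weights that meets a constraint. Let $L$ be a real, even Schwartz function whose Fourier transform vanishes outside $[-1,1]$ and equals $1$ near $0$. Put
\[
\tilde f=L_b*P_n,\qquad b=n^{-1/(2r+1)}\quad\text{or}\quad b=(n^{-1}\log n)^{1/(2r+1)}.
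\]
It is standard (see \citealp{GG}, for the stochastic term) that for $j\le r$,
\begin{equation}\label{pilot}
\|\tilde f^{(j)}-f^{(j)}\|_\infty=O_p\Big(b^{r-j}+\sqrt{\log n/(nb^{2j+1})}\Big),
\end{equation}
and that the same bound holds at a fixed point without the logarithm.

Call a pair $(D,h)$, with $D\subsetneq\{1,\dots,n\}$ and $h\in\{1/n,2/n,\dots\}\cap(0,n^{-1/6}]$, \textit{admissible} if
\begin{equation}\label{adm}
\|\hat f_{D,h}^{(j)}-\tilde f^{(j)}\|_I\le \frac{n^{-\alpha_j}}{\log n},\qquad j=0,\dots,s .
\end{equation}
Let $(D_n,h_n)$ be an admissible pair with the smallest $|D|$, ties being broken in a fixed order. If there is none, take $(\emptyset,n^{-1/5})$. This rule does not use $f$. It is a finite search, and we make no claim about its running time.

\subsection{Convergence speed and its cost}

We write $\FT g(\omega)=\int e^{-i\omega x}g(x)\,dx$, likewise for measures, and call the support of $\FT g$ the \textit{spectrum} of $g$. Let
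\begin{equation}\label{kappa}
\kappa=2\pi\sup\Big\{\int q^2:\ q\text{ is a density with spectrum in }[-1,1]\Big\}.
\end{equation}
Plancherel's identity gives $\kappa\le2$, and \cite{GRR} found that $\kappa\approx0.687$. Put
\begin{equation}\label{gamma}
\gamma_j=\alpha_j+\frac{j-2}5=\frac{(r-2)(2j+1)}{5(2r+1)},\qquad \gamma=\gamma_s,\qquad A=\frac{\kappa\sqrt{2\gamma}}{5\pi},
\end{equation}
and let $\Lambda=\inf_{t>0}\Lambda(t)$, where
\begin{equation}\label{Lambda}
\Lambda(t)=\max\left\{\max_{x\in I}\Big(\frac1{\sqrt{tf(x)}}-\frac{t^2f''(x)}{2f(x)}\Big),\ \frac{t^2\int_If''}{2(1-P(I))}\right\}.
\end{equation}
If $f$ is affine on $I$, then $\Lambda=0$. Otherwise $0<\Lambda<\infty$. Indeed, $\Lambda(t)$ is continuous and tends to infinity as $t\to0$. It is positive and tends to infinity with $t$, by the first entry if $f''<0$ somewhere on $I$, and by the second if not.

We show in Theorem \ref{upper} that $\hat f_{D_n,h_n}$ has the optimal rates and that
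\begin{equation}\label{limit}
\frac{|D_n|}{(n\log n)^{3/5}}\longrightarrow A^{2/5}\Lambda\qquad\text{in probability}.
\end{equation}
Theorem \ref{lower} shows that no tilt with these rates, uniformly on $I$, has asymptotically smaller cost. For $f=\phi$, $I=[-1,1]$, $r=4$ and $s=0$, the limit is about $0.37$.

The formula has a simple explanation. If a fraction $\theta$ of the sample is deleted, the deleted mass must imitate $\theta f+\frac12h^2f''+(P_n-P)$ at all the frequencies that the kernel does not damp. The first entry of (\ref{Lambda}) says that a nonnegative measure can do this. The second says that the mass deleted from $I$ is at most $\theta$.

Work on kernel estimators built from subsets of the sample has asked how few points can be kept. \cite{PT} approximate the estimator of the full sample, and so retain its bias. \cite{TLR} reach the minimax rate at every smoothness, but use unequal weights and a kernel that takes negative values. \cite{DFGR} and \cite{SmV} discard points in order to reduce the discrepancy of a sample. We know of no earlier result on the least cost (\ref{cost}).

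\section{Technical results}

We abbreviate ``with probability tending to one'' to w.h.p. The density $f$ is fixed as $n\to\infty$.

\begin{mythm}\label{upper}
The pair $(D_n,h_n)$ is admissible w.h.p., and (\ref{limit}) holds. In particular, for $\hat f=\hat f_{D_n,h_n}$ and $0\le j\le s$, the first choice of $b$ gives
\[
\hat f^{(j)}(x)-f^{(j)}(x)=O_p(n^{-\alpha_j})\qquad\text{for all }x\in I,
\]
and the second gives $\|\hat f^{(j)}-f^{(j)}\|_I=O_p\big((n^{-1}\log n)^{\alpha_j}\big)$.
\end{mythm}

\begin{mythm}\label{lower}
Let $p$ and $h$ in (\ref{tilted}) be random, possibly depending on $f$, with $h\to0$ in probability. Suppose that
\begin{equation}\label{acc}
\|\hat f^{(j)}-f^{(j)}\|_I=O_p(n^{-\alpha_j+\eps})\qquad\text{for all }\eps>0\text{ and }0\le j\le s.
\end{equation}
Then for every $c<\Lambda$ we have $k(p)>cA^{2/5}(n\log n)^{3/5}$ w.h.p.
\end{mythm}

The corollary treats the whole line, with no condition on the ratios $f^{(j)}/f$, and smooth compactly supported kernels.

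\begin{mycor}\label{cor}
(a) Let $f>0$ on $\reals$ and $k_n/(n\log n)^{3/5}\to\infty$. There is a data-driven pair $(D,h)$ with $|D|\le k_n$ such that $\hat f_{D,h}^{(j)}(x)-f^{(j)}(x)=O_p(n^{-\alpha_j})$ for all $x\in\reals$ and $j\le r$.

(b) Let $K$ be any symmetric Schwartz density, and let $\eps>0$. Then w.h.p.\ the pair $(D_n,h_n)$ defined with $K$ is admissible and $|D_n|\le n^{3/5+\eps}$.
\end{mycor}

We need three lemmas. In them $T$ is deterministic, $n^{1/5}\le T\le n^{1/4}$, and
\[
\sigma=\sqrt{\frac{\kappa T\log T}{\pi n}}.
\]
Further, $J$ is a compact interval on which $f>0$, its right endpoint is $z$, and $J'$ is a compact interval in its interior. Let $\Omega=(2\pi/|J|)\mathbb Z\cap[-T,T]$, and let $\trig$ be the space of real trigonometric polynomials with frequencies in $\Omega$. Norms of periodic functions are taken over $J$. Bernstein's inequality $\|q'\|_1\le T\|q\|_1$ gives, for non-overlapping intervals $V\subset J$ of common length $\ell$,
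\begin{equation}\label{bern}
\sum_V\sup_V|q|\le(\ell^{-1}+T)\|q\|_1,\qquad q\in\trig .
\end{equation}
The positive constants $C,c_0$ do not depend on $n$ and may change from line to line.

Parts (b) and (c) of the first lemma are a version, for an empirical process with non-constant variance, of the theorem of \cite{SV} on the top eigenvalue of a random Toeplitz matrix. Their limit is $\sqrt\kappa$, and the idea of localising to short blocks is theirs.

\begin{mylem}\label{noise}
Fix $\eps,\eta\in(0,1]$.

(a) W.h.p., $|(P_n-P)(V)|\le C\sqrt\eps\,\sigma/T$ for all intervals $V$ of length at most $\eps/T$. Here $C$ depends only on $f$.

(b) W.h.p., all nonnegative $q\in\trig$ satisfy
\[
\Big|\int_{J'}q\,d(P_n-P)\Big|\le(1+\eta)\sigma\int_Jq\sqrt f .
\]

(c) There is a Schwartz density $q$ with spectrum in $[-1,1]$ such that, for $Q(x)=Tq(Tx)$ and any compact interval $U\subset I$ of positive length, w.h.p.
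\[
\min_UQ*(P_n-P)\le-(1-\eta)\sigma\min_U\sqrt f .
\]
\end{mylem}

\begin{proof}
Let $F$ and $F_n$ be the distribution functions of $P$ and $P_n$. By \cite{KMT}, we may suppose that for each $n$ there is a Brownian motion $W$ with
\begin{equation}\label{kmt}
\big\|\sqrt n(F_n-F)-W\circ F+W(1)F\big\|_\infty=O_p(n^{-1/2}\log n).
\end{equation}
Part (a) follows from this and L\'evy's modulus of continuity. For the rest, fix a Schwartz density $\psi$ with spectrum in $[-1,1]$ and $\psi(0)>0$.

To show (b), let $\|q\|_1=1$. We shall choose $\eps$ small, and $C$ will not depend on it. Put $\Delta=\eps/T$, $x_j=j\Delta$ and $V_j=[x_j,x_{j+1})\cap J'$, keeping only the $j$ with $|V_j|>0$. By (\ref{bern}), $\sum_jq(x_j)\le2/\Delta$. The standardised increments $Z_j$ of $W\circ F$ over the $V_j$ are independent standard normal variables. Write $q(x)=q(x_j)+\int_{x_j}^xq'$ on $V_j$, and use (a), $\|q'\|_1\le T$ and (\ref{kmt}). This gives w.h.p., for all $q$,
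\begin{equation}\label{discrete}
\Big|\int_{J'}q\,d(P_n-P)-n^{-1/2}\sum_jq(x_j)P(V_j)^{1/2}Z_j\Big|\le C\sqrt\eps\,\sigma .
\end{equation}

For $l\in\mathbb Z$ let $\psi_l(x)=\psi(\eps Tx-l)$ and $q_l=q\psi_l$. By Poisson summation, $\sum_l\psi_l=1$. Each $q_l$ is nonnegative with spectrum in $[-(1+\eps)T,(1+\eps)T]$. Since $2\pi/\Delta>4T$, Poisson summation and (\ref{kappa}) give
\begin{equation}\label{sampling}
\Delta\sum_{j\in\mathbb Z}q_l(j\Delta)^2=\int_\reals q_l^2\le\frac{\kappa(1+\eps)T}{2\pi}\Big(\int_\reals q_l\Big)^2 .
\end{equation}
Choose $R$ with $\sum_{l:|x-l|>R}\psi(x-l)\le\eps$ for all $x$, and let $N_l=\{j:|\eps Tx_j-l|\le R\}$. These sets have bounded size, and $O(T)$ of them are nonempty. A union bound shows that w.h.p.
\[
\max_l\sum_{j\in N_l}Z_j^2\le2(1+\eps)\log T,\qquad \max_jZ_j^2\le4\log T .
\]

Now put $q=\sum_lq_l$ in the second term of (\ref{discrete}). The pairs with $j\notin N_l$ contribute at most
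\[
n^{-1/2}\cdot\frac{2\eps}{\Delta}\cdot(4\|f\|_\infty\Delta\log T)^{1/2}\le C\sqrt\eps\,\sigma
\]
in absolute value. Let $f_l$ be the supremum of $f$ on $\bigcup_{j\in N_l}V_j$, or $0$ if $N_l$ is empty. By the Cauchy--Schwarz inequality and (\ref{sampling}), the other pairs contribute at most
\[
(1+\eps)\sigma\int_\reals q\sum_l\sqrt{f_l}\,\psi_l .
\]
As $\psi$ decays rapidly, $\sum_l\sqrt{f_l}\,\psi_l$ is at most $\sqrt f+o(1)$ on $J$ and at most $o(1)(1+x^2)^{-1}$ off $J$, uniformly. Since $q$ is periodic, the last integral is at most $\int_Jq\sqrt f+o(1)$. Finally $\int_Jq\sqrt f\ge\min_J\sqrt f>0$, so a small $\eps$ gives (b).

To show (c), take a nearly extremal density in (\ref{kappa}), multiply it by $\psi(\eps'x)$ with $\eps'$ small, then rescale and normalise. This gives a Schwartz density $q$ with spectrum in $[-1,1]$ and $2\pi\int q^2\ge(1-\eps)\kappa$. Take $N\asymp T^{1-\eps}$ points $y_l\in U$ spaced $2T^{\eps-1}$ apart, and let $Q_0$ be $Q$ restricted to $|x|<T^{\eps-1}$. Then $\|Q-Q_0\|_\infty=O(n^{-1})$, and $Q_0$ has variation $O(T)$. By (\ref{kmt}), uniformly in $l$,
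\[
\sqrt n\,Q*(P_n-P)(y_l)=\int Q_0(y_l-x)\,dW(F(x))+O_p(1).
\]
The integrals are independent centred normal variables, with variances at least $(1-o(1))T\int q^2\min_Uf$. The minimum of $N$ independent standard normal variables is $-(1+o_p(1))\sqrt{2\log N}$. A small $\eps$ now gives (c).
\end{proof}

The second lemma turns fractional deletions into true ones. We round at a vertex of a polytope, as in \cite{BF}, and repair the error by a random subset sum, as in \cite{DF}. Let $S=\{i>n/2:X_i\in J\}$.

\begin{mylem}\label{round}
Fix $B\ge1$. There is a deterministic nonnegative measure $\tau$ on $J$, with $\int|q|\,d\tau\le C\sqrt n\|q\|_1$ for $q\in\trig$, such that the following holds w.h.p. For every $w\in[0,1]^S$ there are $D_0\subset\{i:X_i\in J\}$ and $\beta\in[0,1)$ for which the Fourier transform of
\begin{equation}\label{rounderr}
\tau+\sum_{i\in S}w_i\delta_{X_i}-\sum_{i\in D_0}\delta_{X_i}-\beta\delta_z
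\end{equation}
has modulus at most $n^{-B}$ on $[-T,T]$.
\end{mylem}

\begin{proof}
Fix an integer $d\ge4(B+2)$. Divide $J$ into $\lceil\sqrt n\rceil$ equal cells $V_l=[z_{l-1},z_l]$. Almost surely no observation is an endpoint. Each cell has an affine coordinate $y\in[0,1]$, and the \textit{moment vector} of a measure on the cell is its integral of $(y,\dots,y^d)$.

Take disjoint closed intervals $U_1,\dots,U_d\subset(0,1)$ of positive length, with midpoints $u_1,\dots,u_d$. On $\prod_jU_j$ let
\[
\Psi(y_1,\dots,y_d)=\sum_{j=1}^d(y_j,y_j^2,\dots,y_j^d).
\]
This map is injective by Newton's identities. Its Jacobian is a multiple of a Vandermonde determinant, so it is bounded away from zero. The image therefore contains a cube $v_0+[-2\varrho,2\varrho]^d$, where $v_0=\Psi(u_1,\dots,u_d)$. Fix an integer $a>4(B+1)d$ with $a\varrho\ge d+3$. Let $\tau_l$ put mass $a$ at each of the points of $V_l$ with coordinates $u_1,\dots,u_d$, and let $\tau=\sum_l\tau_l$. The bound on $\tau$ follows from (\ref{bern}).

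\textit{Claim.} W.h.p., for every cell and every $v\in\Gamma=av_0+[-a\varrho,a\varrho]^d$, the cell contains $ad$ observations with indices $i\le n/2$ whose counting measure has moment vector within $n^{-B-1}$ of $v$ in each coordinate.

Condition on which of these indices fall in each copy of each $U_j$. By Chernoff's bound, w.h.p.\ every copy receives at least $c_0\sqrt n$ of them. Grouping them into $d$-tuples and applying $\Psi$, we get in each cell at least $c_0\sqrt n$ independent random vectors. Their densities are at most $C$ everywhere and at least $c_0$ on $v_0+[-2\varrho,2\varrho]^d$. A sum of $a$ of them has density at least $c_0$ at each $v\in\Gamma$, as one sees by restricting the first $a-1$ summands to lie within $\varrho/a$ of $v/a$.

Divide $\Gamma$ into equal cubes $E$ with side between $n^{-B-1}/2$ and $n^{-B-1}$. Take $a$ disjoint groups of $N=\lfloor n^{1/4}\rfloor$ vectors, and let $Z$ count the ways of choosing one vector from each group with sum in $E$. Then $\mathbb EZ\ge c_0N^a|E|\to\infty$. Two different choices use different vectors from some group. Conditioning on all vectors but these two shows that both choices succeed with probability at most $C|E|^2$. Hence
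\[
\mathbb EZ^2\le\mathbb EZ+CN^{2a}|E|^2\le C(\mathbb EZ)^2,
\]
and so $\Pr(Z>0)\ge c_0$. A cell allows $c_0n^{1/4}$ independent trials of this kind, and all of them fail with probability at most $\exp(-c_0n^{1/4})$. There are only polynomially many cells and cubes, which proves the claim.

Now let $w$ be given. Let $s_l$ be the total weight in the first $l$ cells, $s_0=0$, and $\beta_l=s_l-\lfloor s_l\rfloor$. In $V_l$, consider the polytope of weights in $[0,1]$ with the same mass and moment vector as $w$. A vertex $w'$ has at most $d+1$ entries outside $\{0,1\}$. The integer $\lfloor s_l\rfloor-\lfloor s_{l-1}\rfloor$ is the floor or the ceiling of the mass $s_l-s_{l-1}$. So we can round those entries to get weights $w_i''\in\{0,1\}$ with this integer as their sum. The measure
\[
\rho_l=\sum_{i\in S,\,X_i\in V_l}(w_i'-w_i'')\delta_{X_i}+\beta_{l-1}\delta_{z_{l-1}}-\beta_l\delta_{z_l}
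\]
has mass zero and total variation at most $d+3$. Thus $\tau_l+\rho_l$ has mass $ad$ and moment vector in $\Gamma$. Let $D_0$ consist of the $i$ with $w_i''=1$ and, for each $l$, the $ad$ indices that the claim supplies for this vector. Let $\beta$ be the last of the $\beta_l$.

The endpoint masses telescope. Hence (\ref{rounderr}) is a sum of measures, one on each cell, with mass zero and first $d$ moments bounded by $n^{-B-1}$. Their total variations add up to $O(n)$. For $|\omega|\le T$, expand $e^{-i\omega x}$ to order $d$ on each cell. As $T|V_l|=O(n^{-1/4})$, the Fourier transform is $O(n^{1/2}n^{-B-1}+n^{1-d/4})=o(n^{-B})$.
\end{proof}

\begin{mylem}\label{match}
Fix $\eta\in(0,1]$, $M>0$ and $B\ge1$. W.h.p., for every continuous function $m$ with $(1+\eta)\sigma\sqrt f\le m\le M\sigma$ on $J$, there are $D_0\subset\{i:X_i\in J\}$ and $\beta\in[0,1)$ such that
\[
\zeta=1_{J'}(P_n-P)+1_Jm\,dx-\frac1n\sum_{i\in D_0}\delta_{X_i}-\frac\beta n\delta_z
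\]
satisfies, for all $\omega\in\Omega$ and all Schwartz functions $g$,
\begin{equation}\label{zeta}
|\FT\zeta(\omega)|\le n^{-B},\qquad \|g*\zeta\|_\infty\le C\sigma\big(\|g\|_1+T^{-1}\|g'\|_1\big).
\end{equation}
\end{mylem}

\begin{proof}
Let $\lambda=1_{J'}(P_n-P)+1_Jm\,dx-\tau/n$. By Lemma \ref{noise}(b) with $\eta/2$, and because $n^{-1/2}=o(\sigma)$, there is $c_1>0$ such that w.h.p.
\begin{equation}\label{pos}
c_1\sigma\|q\|_1\le\int q\,d\lambda\le C\sigma\|q\|_1\qquad\text{for all nonnegative }q\in\trig .
\end{equation}
We seek $w\in[0,1]^S$ with $n^{-1}\sum_Sw_iq(X_i)=\int q\,d\lambda$ for all $q\in\trig$. By the separation theorem in the dual of $\trig$, such a $w$ exists provided that
\begin{equation}\label{dual}
\int q\,d\lambda\le\frac1n\sum_{i\in S}q_+(X_i)\qquad\text{for all }q\in\trig,
\end{equation}
where $q_+=\max(q,0)$.

The functional $q\mapsto\int q\,d\lambda-c_1\sigma\int_Jq$ is positive on $\trig$, which contains the constants. By the Hahn--Banach and Riesz theorems it is represented by a nonnegative measure $\xi$ on $J$. The Fej\'er kernel in $\trig$ is nonnegative, has integral one and is at least $c_0T$ on an interval of length $1/T$. Applying (\ref{pos}) to its translates gives $\xi(V)\le C\sigma/T$ for all intervals with $|V|\le1/T$.

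Divide $J$ into equal intervals $V$ with $1/(2T)\le|V|\le1/T$. For $0<\eps<1$, averaging over a subinterval of length $\eps|V|$ that contains the maximum gives
\[
\sup_Vq_+\le\frac1{\eps|V|}\int_Vq_++\eps|V|\sup_V|q'| .
\]
Summing, and applying (\ref{bern}) to $q'$, we get $\int q\,d\xi\le C\sigma(\eps^{-1}\|q_+\|_1+\eps\|q\|_1)$. Since $\int_Jq=2\|q_+\|_1-\|q\|_1$, a small fixed $\eps$ gives
\begin{equation}\label{slack}
\int q\,d\lambda\le C\sigma\|q_+\|_1-\tfrac12c_1\sigma\|q\|_1 .
\end{equation}
In proving (\ref{dual}) we may suppose that its left side is positive. Then $\|q\|_1\le C\|q_+\|_1$ by (\ref{slack}), so $1_Jq_+$ has variation at most $CT\|q_+\|_1$. The empirical distribution function of the second half of the sample is within $O_p(n^{-1/2})$ of $F$. Integration by parts now gives, uniformly in such $q$,
\[
\frac1n\sum_{i\in S}q_+(X_i)\ge\Big(\tfrac12\min_Jf-O_p(Tn^{-1/2})\Big)\|q_+\|_1 .
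\]
As $\sigma\to0$, this and (\ref{slack}) prove (\ref{dual}).

Lemma \ref{round}, applied to $w$, gives $D_0$, $\beta$ and the first bound in (\ref{zeta}). By that bound and Lemma \ref{noise}(b), each translate of the Fej\'er kernel has integral at most $C\sigma$ against the nonnegative measure $n^{-1}(\sum_{D_0}\delta_{X_i}+\beta\delta_z)$. With Lemma \ref{noise}(a), this shows that $|\zeta(V)|\le C\sigma/T$ for all intervals with $|V|\le1/T$. The second bound follows on integrating by parts over consecutive intervals of length $1/T$. None of the events used depends on $m$.
\end{proof}

For the proofs of the theorems, put
\[
\theta_n=A^{2/5}n^{-2/5}(\log n)^{3/5}.
\]
If $t,\gamma'>0$ are fixed and $T\sim\sqrt{2\gamma'\log n}/(t\sqrt{\theta_n})$, then $T\asymp(n\log n)^{1/5}$ and
\begin{equation}\label{scale}
\sigma\sim(\gamma'/\gamma)^{1/4}\,t^{-1/2}\,\theta_n .
\end{equation}
Note also that $\alpha_0>2/5$ and $0<\gamma_0<\dots<\gamma_r=(r-2)/5$.

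\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to show that, for each $c>\Lambda$, there is w.h.p.\ an admissible pair with $|D|\le cn\theta_n$. The rates and (\ref{acc}) then follow from (\ref{pilot}) and (\ref{adm}), and Theorem \ref{lower} gives the other half of (\ref{limit}).

Choose $t$ with $\Lambda(t)<c$, and let $m_0=cf+\frac12t^2f''$. By (\ref{Lambda}), $m_0>\sqrt{f/t}$ on $I$ and $\int_Im_0<c$. By continuity we can choose $\eta\in(0,1]$, $\gamma'>\gamma$ and intervals $J',J$ as in the lemmas, with $I$ in the interior of $J'$, so that
\begin{equation}\label{room}
m_0\ge(1+2\eta)(\gamma'/\gamma)^{1/4}\sqrt{f/t}\quad\text{on }J,\qquad \int_Jm_0<c .
\end{equation}
Take $h\sim t\sqrt{\theta_n}$ in the grid of bandwidths, $T=\sqrt{2\gamma'\log n}/h$, $k=\lfloor cn\theta_n\rfloor$, $\theta=k/n$ and $B=r+2$.

We first construct $D$. The spectrum of $\tilde f$ lies in $[-1/b,1/b]$, so there is a Schwartz function $u$ with $\phi_h*u=\tilde f$. Write $e^{v^2/2}=1+v^2/2+v^4\rho(v)$, and let $\chi_0$ be a smooth compactly supported function equal to $1$ on $[-1,1]$. Then
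\[
u=\tilde f-\tfrac12h^2\tilde f''+h^2R*\tilde f'',\qquad \FT R(\omega)=-(h\omega)^2\rho(h\omega)\chi_0(b\omega),
\]
and $\|R\|_1=O(h^2/b^2)\to0$. By (\ref{pilot}), $\|\tilde f-f\|_\infty=o_p(\theta_n)$ and $\|\tilde f''-f''\|_\infty=o_p(1)$. Therefore, uniformly on $\reals$,
\[
m:=f-(1-\theta)u=\theta_n\big(m_0+o_p(1)\big).
\]
By (\ref{scale}) and (\ref{room}), Lemma \ref{match} applies to $m$ w.h.p.\ and gives $D_0$ and $\zeta$. Taking $\omega=0$ in (\ref{zeta}), we find that w.h.p.
\[
|D_0|=n\theta_n\Big(\int_Jm_0+o_p(1)\Big)<k .
\]
Since $P(J)<1$, w.h.p.\ more than $k$ observations lie outside $J$. Add any $k-|D_0|$ of them to $D_0$, and call the result $D$.

It remains to check (\ref{adm}). We have
\[
(1-\theta)(\hat f_{D,h}-\tilde f)=\phi_h*\Big(P_n-P+m\,dx-\frac1n\sum_{i\in D}\delta_{X_i}\Big).
\]
The measure in brackets differs from $\zeta$ by a measure of bounded total variation plus a bounded density, both carried by the complement of $J'$. This difference contributes $O(n^{-1})$ to each derivative on $I$, so we need only consider $\phi_h*\zeta$.

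Choose $a\in(0,1)$ with $a^2\gamma'>\gamma$, and a smooth even $\chi$ that is supported in $[-1,1]$ and equals $1$ on $[-a,a]$. For $j\le s$ write
\[
\phi^{(j)}=G+H,\qquad \FT G(v)=\chi\big(v/(hT)\big)\,\FT\phi^{(j)}(v),
\]
so that $(\phi_h*\zeta)^{(j)}=h^{-j}(G_h+H_h)*\zeta$. As $hT=\sqrt{2\gamma'\log n}$, each Schwartz seminorm of $H$ is at most $n^{-a^2\gamma'+o(1)}$, and those of $G$ are bounded. By the second bound in (\ref{zeta}),
\[
h^{-j}\|H_h*\zeta\|_\infty\le n^{(j-2)/5-a^2\gamma'+o(1)}=n^{-\alpha_j-(a^2\gamma'-\gamma_j)+o(1)},
\]
and $a^2\gamma'>\gamma\ge\gamma_j$. For $x\in I$ and $y\in J$, the points $y+l|J|$ with $l\in\mathbb Z\setminus\{0\}$ stay a fixed distance from $x$. Poisson summation therefore gives
\[
G_h(x-y)=\frac1{|J|}\sum_{\omega\in\Omega}\FT G(h\omega)e^{i\omega(x-y)}+O(n^{-B}).
\]
By the first bound in (\ref{zeta}), $h^{-j}\|G_h*\zeta\|_I=O(h^{-j}Tn^{-B})=O(n^{-1})$. Hence $(D,h)$ is admissible w.h.p.
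\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may suppose that $0\le c<\Lambda$, so that $f''$ does not vanish identically on $I$. Put $\nu=\sum_ip_i\delta_{X_i}$, $\theta=k(p)/n$, $t=h/\sqrt{\theta_n}$ and $g=\hat f-f$. By (\ref{cost}),
\[
\mu=P_n-(1-\theta)\nu
\]
is a nonnegative measure of mass $\theta$. Suppose, for a contradiction, that the probability of $E_n=\{\theta\le c\theta_n\}$ does not tend to zero.

We first test $\mu$ against a fixed function. Let $\chi$ be smooth and supported in the interior of $I$, with $0\le\chi\le1$. The number $\int\phi_h*\chi\,d\mu$ lies in $[0,\theta]$ and equals
\[
\int\phi_h*\chi\,d(P_n-P)+\int\chi\,(\phi_h*f-f)+\theta\int\chi f-(1-\theta)\int\chi g .
\]
The first term is bounded by $\|\chi'\|_1\|F_n-F\|_\infty=o_p(\theta_n)$, and the last is $o_p(\theta_n)$ by (\ref{acc}). Thus
\begin{equation}\label{mass}
0\le\theta\int\chi f+\frac{h^2}2\Big(\int\chi f''+o_p(1)\Big)+o_p(\theta_n)\le\theta .
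\end{equation}
Choosing $\chi$ with $\int\chi f''\ne0$, we find a constant $\bar t$ with $\Pr(E_n,\,t>\bar t)\to0$. By compactness there is $t_0\in[0,\bar t\,]$ such that, for every $\eta>0$, the probability of
\[
E_{n,\eta}=E_n\cap\{|t-t_0|<\eta\}
\]
does not tend to zero. Use (\ref{mass}) on these events, then let $\eta\to0$ and let $\chi$ increase to $1$ on the interior of $I$. We obtain
\begin{equation}\label{second}
\tfrac12t_0^2\int_If''\le c\,(1-P(I)).
\end{equation}

Next we test $\mu$ at a fine scale. Fix $\eta\in(0,1)$, $\gamma'\in(0,\gamma)$ and a compact interval $U$ of positive length in the interior of $I$. Put
\[
T=\frac{\sqrt{2\gamma'\log n}}{(t_0+\eta)\sqrt{\theta_n}},
\]
and let $Q$ be as in Lemma \ref{noise}(c). On $E_{n,\eta}$ we have $h\le n^{-1/5+o(1)}$ and $hT\le\sqrt{2\gamma'\log n}$. We claim that on this event, uniformly on $U$,
\begin{equation}\label{decon}
Q*\nu=Q*f-\tfrac12h^2f''+o_p(\theta_n).
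\end{equation}

Define $Q^\sharp$ by $\FT Q^\sharp(\omega)=e^{h^2\omega^2/2}\FT Q(\omega)$, so that $Q*\nu=Q^\sharp*f+Q^\sharp*g$. For an integer $j\ge0$ write
\[
e^{v^2/2}=\sum_{0\le2l<j}\frac{(v^2/2)^l}{l!}+(iv)^j\rho_j(v).
\]
Each derivative of $\rho_j$ is bounded on $\reals$ by a polynomial times $e^{v^2/2}$. Define $R_j$ by $\FT R_j(\omega)=\rho_j(h\omega)\FT Q(\omega)$. Integration by parts in the inversion formula gives, for each fixed $N$,
\begin{equation}\label{Rbound}
|R_j(x)|\le n^{\gamma'+o(1)}\,T(1+T|x|)^{-N}.
\end{equation}
For any function $\varphi$ that is bounded together with its first $j$ derivatives,
\begin{equation}\label{expand}
Q^\sharp*\varphi=\sum_{0\le2l<j}\frac{(-h^2/2)^l}{l!}\,Q*\varphi^{(2l)}+h^jR_j*\varphi^{(j)} .
\end{equation}
Take $\varphi=f$ and $j=r$. The last term is at most $n^{-r/5+\gamma'+o(1)}=o(\theta_n)$, since $\gamma'<(r-2)/5$. Hence $Q^\sharp*f=Q*f-\frac12h^2f''+o(\theta_n)$.

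Now take $\varphi=g$ and $j=s$, and evaluate (\ref{expand}) on $U$. For $i\le s$ we have $\|h^i\hat f^{(i)}\|_1\le\|\phi^{(i)}\|_1$, and $f^{(i)}$ is bounded. By (\ref{Rbound}) and the decay of $Q$, the values of $g^{(i)}$ outside $I$ therefore contribute $O(n^{-1})$, however small $h$ is. On $I$, (\ref{acc}) and (\ref{gamma}) give
\[
h^i\|g^{(i)}\|_I=O_p(n^{-2/5-\gamma_i+\eps})\qquad\text{for every }\eps>0 .
\]
Since every $\gamma_i>0$ and $\gamma_s>\gamma'$, all the terms of (\ref{expand}) are $o_p(\theta_n)$. This proves (\ref{decon}).

Both $Q$ and $\mu$ are nonnegative. So on $E_{n,\eta}$, uniformly on $U$,
\[
0\le Q*\mu=Q*(P_n-P)+\theta f+\tfrac12h^2f''+o_p(\theta_n).
\]
The event of Lemma \ref{noise}(c) holds w.h.p., while $\Pr(E_{n,\eta})$ does not tend to zero. With (\ref{scale}), this gives the deterministic inequality
\[
\sup_{x\in U,\ |t'-t_0|<\eta}\Big(cf(x)+\tfrac12t'^2f''(x)\Big)\ge(1-\eta)\Big(\frac{\gamma'}\gamma\Big)^{1/4}\frac{\min_U\sqrt f}{\sqrt{t_0+\eta}} .
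\]
Let $\eta\to0$ and $\gamma'\to\gamma$, and shrink $U$ to a point. We find that $t_0>0$ and that $cf+\frac12t_0^2f''\ge\sqrt{f/t_0}$ in the interior of $I$, hence on $I$. Together with (\ref{second}), this says that $c\ge\Lambda(t_0)\ge\Lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), take $s=r$ and the first choice of $b$. Let $N$ be the largest positive integer at most $n$ for which some pair with $|D|\le k_n$ is admissible on $[-N,N]$, and use such a pair. If there is none, put $N=0$ and use $(\emptyset,n^{-1/5})$. By Theorem \ref{upper}, $N\to\infty$ in probability. The result follows from (\ref{adm}) and the pointwise form of (\ref{pilot}).

For (b), we may suppose that $\eps<1/20$. Fix $J'$ and $J$ as in the lemmas, with $I$ in the interior of $J'$, and fix $c>2\max_Jf^{-1/2}$. Repeat the construction in the proof of Theorem \ref{upper} with
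\[
h\sim n^{-1/5},\qquad T=n^{1/5+\eps},\qquad k=\lfloor cn\sigma\rfloor=n^{3/5+\eps/2+o(1)} .
\]
Since $\FT K$ is smooth, even and nonzero near $0$, the solution of $K_h*u=\tilde f$ with spectrum in $[-1/b,1/b]$ satisfies $u=f+O_p(h^2)=f+o_p(\sigma)$ uniformly. Thus $m=\sigma(cf+o_p(1))$. W.h.p.\ Lemma \ref{match} applies, and $|D_0|<k$ because $P(J)<1$. As $hT\sim n^\eps$, every Schwartz seminorm of $H$ now decays faster than any power of $n$. The remaining estimates are unchanged.
\end{proof}

\end{document}
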